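# A Sharp Bound on the Density of Stable Gains in Mixed Time Scale Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The frozen state analysis of a mixed time scale algorithm applies even when the fast recursion contracts only on average. We ask whether stability for small gains can be obtained in the same generality. Consider the linearization at an equilibrium, in any dimension, with bounded i.i.d. coefficients, a boundedly invertible fast matrix, and nondegenerate coupling. Let $\kappa\in(0,1)$ be the order below which the moments of the unforced fast system decay. We prove that the gains with nonpositive top Lyapunov exponent have upper logarithmic density at most $\min(2\kappa,1)$ at zero, whatever the limiting ODE. Thus for $\kappa<1/2$ no such algorithm is stable for all small gains. Scalar examples with a globally asymptotically stable ODE show that the density bound and the threshold $1/2$ are both best possible. For $\kappa<1/2$ these examples lose and regain local stability infinitely often as the gain decreases.

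## 1 Introduction

A mixed time scale algorithm couples a slowly adapted parameter $W_k\in\mathbb R^d$ to a fast state $U_k\in\mathbb R^m$:

$$
W_{k+1}=W_k+\mu H(W_k,U_{k+1},\xi_{k+1}),\qquad U_{k+1}=F(U_k,W_k,\eta_{k+1}). \tag{1}
$$

Bucklew and Kurtz [4] give conditions under which, for small gain $\mu$, the parameter follows an ODE over $O(1/\mu)$ iterations. The ODE is found by freezing the parameter and averaging over the stationary fast state. Their stability hypothesis on the fast equation [4, Lemma 2.1] requires only contraction on average. They also suggest using the frozen system to certify stable points.

One would therefore like to know that a stable equilibrium of the ODE, if it is also an equilibrium of (1), is stable for (1) at all small gains. We show that for i.i.d. inputs and nondegenerate coupling there is an obstruction that depends only on the fast system. If its moments decay only up to order $\kappa<1/2$, then asymptotically at most a fraction $2\kappa$ of the small gains, counted on a logarithmic scale, can be stable. Every smaller fraction can be reached.

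Averaging methods for stability are developed in [16], and Lyapunov exponents of fixed gain algorithms with Markov inputs are studied in [15]. De Simoi, Liverani, Poquet and Volk [7] give systems with an expanding fast map whose slow exponent is positive at a sink of the averaged equation. The heavy tails caused by contraction on average go back to Kesten [13]; see also [10].

The closest work concerns the prediction of Derrida and Hilhorst [6] that certain matrix products have, in our notation, an exponent of order $\mu^\kappa$. Genovese, Giacomin and Greenblatt [8] proved it for $\kappa<1$ under a density assumption, and Havret [11] obtained higher order expansions. These papers treat nonnegative matrices, for which the exponent is nonnegative. A stabilizing update has negative feedback, and then the sign of the exponent is the issue. We know of no earlier bound on the density of stable gains, and of no earlier extremal examples.

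Our method is to let the gain be complex. Lyapunov exponents are then subharmonic, as observed by Herman and by Craig and Simon [5]. The constant $2$ comes from the minimum modulus theory of Beurling [3], Kjellberg [14] and Barry [1], and our examples imitate the extremal functions of that theory [12, 14]. The new steps are a lower bound on the exponent at complex gains, valid for coefficients of any sign and without regular variation, and the realization of nearly extremal functions by algorithms.

Section 2 states the results and develops the main estimates. Section 3 gives the examples, and Section 4 discusses their scope. The appendix completes the proof of the bound.

## 2 Development

We write $|\cdot|$ for the Euclidean norm and the operator norm. The letters $c\in(0,\infty)$ and $\rho\in(0,1)$ denote constants that may change from line to line. They do not depend on the gain, the time or the starting point.

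Let the inputs $(\xi_k,\eta_k)$ be i.i.d., and let $\mathcal F_k$ be generated by the first $k$ of them. Suppose that $F$ and $H$ vanish at $(w,u)=(0,0)$ and are differentiable there, uniformly in the input and with bounded derivatives. The linearization of (1) is

$$
W_{k+1}=W_k+\mu(D_{k+1}W_k+C_{k+1}U_k),\qquad U_{k+1}=A_{k+1}U_k+B_{k+1}W_k,
$$

where $A=F_u$, $B=F_w$, $C=H_uA$ and $D=H_w+H_uB$. In the coordinates $(W,\mu U)$ one step is multiplication by $M_k(\mu)$, where

$$
M_k(z)=\begin{pmatrix}I+zD_k&C_k\\ zB_k&A_k\end{pmatrix}.
$$

The top Lyapunov exponent is

$$
\lambda(\mu)=\lim_{n\to\infty}\frac1nE\log|M_n(\mu)\cdots M_1(\mu)|.
$$

We call the gain $\mu$ *stable* if $\lambda(\mu)\le0$. Lemma 3.1 relates the sign of $\lambda$ to the behavior of (1) itself. The upper and lower *logarithmic densities* of a set $\mathcal S$ of gains are the upper and lower limits, as $r\to0$, of

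$$
\frac1{\log(1/r)}\int_{\mathcal S\cap[r,1]}\frac{d\mu}{\mu}.
$$

### 2.1 Density Theorems

For $j\ge k$ put

$$
\Pi_{k,j}=A_j\cdots A_{k+1},\qquad Q_{k,j}=\sum_{i=k+1}^jC_i\Pi_{k,i-1},
$$

with $\Pi_{k,k}=I$. We make the following assumptions.

**B1)** The matrices $A_k,A_k^{-1},B_k,C_k,D_k$ are bounded by a nonrandom constant.

**B2)** The number $\kappa=\sup\{p>0:E|\Pi_{0,n}|^p\to0\}$ lies in $(0,1)$.

By submultiplicativity, $E|\Pi_{0,n}|^p\le c\rho^n$ for $0<p<\kappa$. Hence $N_k=\sum_{j\ge k}|\Pi_{k,j}|$ has a finite $p$th moment, and the limits

$$
R_k=\lim_{j\to\infty}Q_{k,j},\qquad X=B_1+A_1B_2+A_1A_2B_3+\cdots
$$

exist almost surely and have finite $p$th moments. The matrix $R_k$ is independent of $\mathcal F_k$, and $R_{k-1}=C_k+R_kA_k$. We write $R$ for a matrix with its distribution. Thus $X$ describes the stationary response of the fast state to a frozen parameter, and $R$ the total effect of a fast disturbance on the update.

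**B3)** If $\binom wv$ is a complex $(d+m)\times d$ matrix of rank $d$, then $P\{\det(w+Rv)=0\}=0$.

**B4)** Let $R,R',X,X'$ be independent, with primes denoting copies. For every real $m\times m$ matrix $K\ne0$, the variable $\operatorname{tr}[(R-R')K(X-X')]$ is not almost surely zero.

**Theorem 2.1.** *Under B1–B4, for all sufficiently small $r$,*

$$
\int_r^1 1\{\lambda(\mu)\le0\}\,\frac{d\mu}{\mu}\le 2\kappa\log\frac1r+2\log\log\frac1r+c.
$$

*In particular, if $\kappa<1/2$, the gains with $\lambda(\mu)>0$ have lower logarithmic density at least $1-2\kappa$.*

**Theorem 2.2.** *For every $\kappa\in(0,1)$ there are algorithms (1) with $d=m=1$ that satisfy B1–B4 with this $\kappa$, satisfy the hypotheses of [4], and have an ODE for which the origin is globally asymptotically stable. They can be chosen with the following properties.*

*(a) If $\kappa\le1/2$, the set $\{\mu:\lambda(\mu)<0\}$ has lower logarithmic density as close to $2\kappa$ as desired.*

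*(b) If $\kappa>1/2$, then $\lambda(\mu)<0$ for all sufficiently small $\mu>0$.*

Theorem 2.1 is proved in the appendix, and Theorem 2.2 in Example 2.

**Remark 1.** Under B1, the set in B2 is nonempty exactly when the $A_k$ have a negative top Lyapunov exponent. For $m=1$ this says $E\log|A_1|<0$, which is the contraction condition of [4, Lemma 2.1] with Lyapunov function $|u|$. In that case $\kappa$ is the positive root of $E|A_1|^\kappa=1$.

**Remark 2.** Some coupling assumption is necessary. If $C_k=0$ and $D_k=-I$, every small gain is stable. In any dimension, B3 and B4 hold if $B_1$ and $C_1$ each have a conditional density given $A_1$. Indeed, $R$ and $X$ then have densities, and both assumptions concern zero sets of nonzero polynomials.

**Remark 3.** For $d=m=1$, B3 and B4 say only that neither $R$ nor $X$ is constant. To see this, suppose $R$ has atoms. The inverse of almost every map $x\mapsto C_1+xA_1$ must permute the finitely many atoms of largest mass. Their average is therefore a common fixed point, and $R$ equals it almost surely.

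**Remark 4.** Assumptions B2–B4 involve neither $D_k$ nor the nonlinear terms of $H$. No amount of leakage, that is, no addition of a fixed multiple of $-w$ to $H$, removes the obstruction.

### 2.2 The Growth Rate at Complex Gains

Choose $r_0\in(0,1)$ and $L\ge2$ so that $|M_k(z)|,|M_k(z)^{-1}|\le L$ for complex $|z|\le r_0$. Define

$$
\Lambda(z)=\lim_{n\to\infty}\frac1nE\log\big|\wedge^d\big(M_n(z)\cdots M_1(z)\big)\big|,
$$

the sum of the $d$ largest exponents. Then $\Lambda(\mu)\le d\lambda(\mu)$, with equality if $d=1$. Along $n=2^j$ the defining sequence decreases, and its terms are uniformly bounded continuous subharmonic functions. So $\Lambda$ is bounded and subharmonic on $|z|<r_0$.

#### 2.2.1 A Frozen State Formula

Define

$$
X_0=0,\qquad X_k=A_kX_{k-1}+B_k,\qquad S_n=\sum_{k=1}^n(D_k+C_kX_{k-1}).
$$

The matrix $S_n/n$ is the Jacobian at $w=0$ of the $n$ sample frozen state Monte Carlo average used in [4], started from $U_0=0$.

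For a $d\times d$ matrix $Y$ with singular values $s_i(Y)$, let

$$
g_\epsilon(Y)=\sum_{i=1}^d\log\big(s_i(Y)\vee\epsilon\big)\ \ge\ \log|\det Y|.
$$

Singular values are $1$-Lipschitz, so for $0<p\le1$,

$$
|g_\epsilon(Y)-g_\epsilon(Y')|\le d\log\Big(1+\frac{|Y-Y'|}{\epsilon}\Big)\le\frac dp\,\epsilon^{-p}|Y-Y'|^p. \tag{2}
$$

**Lemma 2.1.** *Under B1–B3 there is $\gamma\in(0,\kappa/2]$ such that, with $r=|z|$ and $n=n(r)=\lfloor r^{-\gamma/4}\rfloor$,*

$$
\Lambda(z)=\frac1nE\,g_{n^{-1/2}}(I+zS_n)+O\big(r^{\kappa+\gamma^2/16}\big)
$$

*as $r\to0$, uniformly in the argument of $z$.*

This lemma is proved in the appendix.

#### 2.2.2 Large Values of the Frozen Sums

**Lemma 2.2.** *Under B1–B4, with $n=n(r)$ and $r$ small,*

$$
P\{|\operatorname{tr}S_n|\ge ed/r\}\ge\frac{n\,r^\kappa}{c\log(1/r)}.
$$

**Proof.** We first show that large products are not too rare. Let $f(t)=P\{\sup_j|\Pi_{0,j}|>t\}$ for $t>1$. When the product first exceeds $t$, its norm is at most $Lt$. Restarting at that time gives $f((Lt)^k)\le f(t)^k$.

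If $f(t)<(Lt)^{-\kappa}$ for some $t>1$, the supremum would have a finite moment of some order $p>\kappa$. Since $\Pi_{0,j}\to0$ almost surely, dominated convergence would contradict B2. Hence $f(t)\ge(Lt)^{-\kappa}$.

Also $P\{\sup_{j>\ell}|\Pi_{0,j}|>t\}\le c\rho^\ell$. For $\ell=\lceil c_0\log t\rceil$, with $c_0$ a large constant and $t$ large, we therefore have

$$
\tfrac12(Lt)^{-\kappa}\le\omega:=P\Big\{\max_{j\le\ell}|\Pi_{0,j}|>t\Big\}\le ct^{-\kappa/2}. \tag{3}
$$

Next we show that a large product is visible in $S_n$. By B4, the continuous function

$$
K\mapsto E\big[\,|\operatorname{tr}[(R-R')K(X-X')]|\wedge1\big]
$$

has a positive minimum $3b$ on $|K|=1$. Now $Q_{0,h}\to R_0$, and $X_i$ is distributed as the $i$th partial sum of $X$. Consequently, for all large $h$ and $i$ and all $|K|=1$,

$$
P\big\{|\operatorname{tr}[(Q_{0,h}-Q'_{0,h})K(X_i-X_i')]|>b\big\}\ge b, \tag{4}
$$

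where the four random matrices are taken independent.

Set $t=4ed/(br)$ and $\mathcal G=\{|\operatorname{tr}S_n|\ge ed/r\}$. For $\ell\le i<j\le n-\ell$, the recursion for $X_k$ gives

$$
S_n=Q_{j,n}\Pi_{i,j}X_i+S_j+(\text{a function of inputs }i+1,\dots,n).
$$

Condition on inputs $i+1,\dots,j$, and suppose $|\Pi_{i,j}|>t$. Draw two independent copies of the earlier inputs and two of the later inputs. The four combinations give four copies of $S_n$, each with the correct conditional distribution. Their alternating sum is

$$
(Q_{j,n}-Q'_{j,n})\Pi_{i,j}(X_i-X_i').
$$

By (4), with probability at least $b$ one of the four has trace of modulus above $bt/4=ed/r$. So the conditional probability of $\mathcal G$ is at least $b/4$.

Let $\nu=\lfloor n/\ell\rfloor-2$. For $i=\ell,2\ell,\dots,\nu\ell$, let $\mathcal E_i$ be the event that $|\Pi_{i,j}|>t$ for some $j\in(i,i+\ell]$. These events are independent and have probability $\omega$. Decomposing according to the first such $j$ gives $P(\mathcal G\cap\mathcal E_i)\ge b\omega/4$. By Bonferroni's inequality,

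$$
P(\mathcal G)\ge \nu b\omega/4-\nu^2\omega^2.
$$

By (3), $\nu\omega\le cr^{\kappa/2-\gamma/4}\to0$. The lower bound in (3) now gives the lemma. $\square$

#### 2.2.3 The Effect of Stable Gains

The next lemma is a form of Beurling's estimate [3]. We include a proof by Carleman's classical method; see [12].

**Lemma 2.3.** *Let $\Lambda$ be bounded and subharmonic on $|z|<r_0$, and let $r_1=r_0/e^2$. For $r<r_1$,*

$$
\frac1{2\pi}\int_0^{2\pi}\Lambda(re^{i\phi})\,d\phi\le3\,(\sup\Lambda^+)\exp\Big(-\frac12\int_r^{r_1}1\{\Lambda(\mu)\le0\}\frac{d\mu}\mu\Big).
$$

**Proof.** Let $K\subset[r,r_1]$ be a compact set on which $\Lambda\le0$, and let $\epsilon>0$. By upper semicontinuity, $(\Lambda-\epsilon)^+$ vanishes near $K$. Convolve it with a radial mollifier of small support. The result $u$ is smooth and subharmonic near $|z|\le er_1$, vanishes on $K$, and satisfies $(\Lambda-\epsilon)^+\le u\le\sup\Lambda^+$.

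Write $z=e^{t+i\phi}$, let $\langle\cdot\rangle$ denote the average over $\phi$, and put $f(t)=\langle u^2\rangle^{1/2}$. Since $u^2$ is subharmonic, $f'\ge0$. We will bound $f(\log r)$, and may assume it is positive.

From $u_{tt}\ge-u_{\phi\phi}$ and integration by parts,

$$
ff''+(f')^2=\langle u_t^2\rangle+\langle uu_{tt}\rangle\ge\langle u_t^2\rangle+\langle u_\phi^2\rangle.
$$

By the Cauchy–Schwarz inequality, $(f')^2\le\langle u_t^2\rangle$. If $e^t\in K$, then $u$ vanishes at $\phi=0$ and $\phi=2\pi$, so Wirtinger's inequality gives $\langle u_\phi^2\rangle\ge f^2/4$. Thus $f''\ge\frac14 1_K(e^t)f$.

It follows that $h=f'+f/2$ satisfies $h'\ge\frac12 1_K(e^t)h$. By convexity, $f'(\log r_1)\le f(\log r_1+1)$, so $h(\log r_1)\le\frac32\sup\Lambda^+$. Therefore

$$
\langle\Lambda(re^{i\phi})\rangle-\epsilon\le f(\log r)\le2h(\log r)\le3(\sup\Lambda^+)\exp\Big(-\frac12\int_K\frac{d\mu}\mu\Big).
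$$

Let $\epsilon\to0$ and use inner regularity to choose $K$. $\square$

## 3 Applications

We first record, by a standard argument, what the sign of $\lambda$ means for the nonlinear algorithm.

**Lemma 3.1.** *Assume B1, fix $\mu\in(0,r_0]$, and let $x_k=(W_k,\mu U_k)$ follow (1).*

*(i) If $\lambda(\mu)<0$, then $P\{x_k\to0\}\to1$ as $x_0\to0$.*

*(ii) Suppose $\lambda(\mu)>0$ and no proper nonzero real subspace is invariant under almost every $M_1(\mu)$. Then, almost surely, $x_k\to0$ occurs only if some $x_k$ equals $0$.*

**Proof.** In case (i), choose $N$ so that $E\log|M_N\cdots M_1x|\le-2$ for all unit vectors $x$. In case (ii), choose $N$ so that this expectation is at least $2$. This is possible because, for irreducible i.i.d. matrices bounded together with their inverses, $N^{-1}E\log|M_N\cdots M_1x|\to\lambda$ uniformly over unit vectors [2, Theorem 4.28].

By uniform differentiability there is a punctured ball about $0$ in which the increments of $\log|x_{jN}|$ are bounded and differ from the linearized increments by at most $1$. Their conditional means are at most $-1$ in case (i) and at least $1$ in case (ii).

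In case (i), Azuma's inequality shows that, with probability tending to one as $x_0\to0$, the sequence $x_{jN}$ stays in the ball and tends to $0$. The intermediate states then tend to $0$ as well. In case (ii), the martingale strong law shows that $x_{jN}$ almost surely does not remain in the punctured ball from any time onward. $\square$

Both of our examples have the form

$$
U_{k+1}=a_{k+1}U_k+\tanh W_k,\qquad
W_{k+1}=W_k+\mu\big(\xi_{k+1}\tanh U_{k+1}-b\tanh W_k\big). \tag{5}
$$

Here $b\in\{0,1\}$, and the $\xi_k$ are bounded, nonconstant and independent of the $a_k$. For some $q>1$,

$$
P\{a_k=q\}=\alpha:=\frac1{1+q^\kappa},\qquad P\{a_k=1/q\}=1-\alpha.
$$

Then $Ea_k^\kappa=1$ and $E\log a_k<0$.

The hypotheses of [4] hold from any fixed starting point. The update is bounded and continuous, and [4, Lemma 2.1] applies with Lyapunov function $|u|$. The frozen fast state has a unique stationary distribution, that of $X\tanh w$.

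The linearization has $A=a$, $B=1$, $C=\xi a$ and $D=\xi-b$. The recursions $R_0=a_1(\xi_1+R_1)$ and $X_k=a_kX_{k-1}+1$ have no constant solution, so B1–B4 hold by Remark 3.

Finally,

$$
M_k(\mu)=\begin{pmatrix}1&\xi_k\\0&1\end{pmatrix}\begin{pmatrix}1-b\mu&0\\ \mu&a_k\end{pmatrix}.
$$

Comparing two values of $\xi_k$ shows that an invariant line would have to be the first coordinate axis, which is not invariant. For $\mu<1$ each step of (5) is injective and fixes the origin. So whenever $\mu\le r_0$ and $\lambda(\mu)>0$, the probability of converging to the origin from any other state is zero.

**Example 1.** Take $b=1$ and let the $\xi_k$ be fair random signs. The limiting ODE is exactly $\dot w=-\tanh w$. Take $q=2$ and $\alpha=12/25$, so that $\kappa=\log_2(13/12)<1/8$. By Theorem 2.1 there is a set of gains, of lower logarithmic density greater than $3/4$, for which the algorithm almost surely fails to converge to the origin from every nonzero state.

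**Example 2.** This example proves Theorem 2.2. Put $\theta=\kappa$ if $\kappa>1/2$, and otherwise choose $\theta\in(1/2,1)$. Take $b=0$ and $\xi_k=-T_k$, where the $T_k$ are distributed as a variable $T$ with density

$$
\frac{\theta\,t^{-1-\theta}}{1-q^{-\theta}},\qquad1\le t\le q.
$$

The number $q$ will be large. The ODE is $\dot w=-E[T]\,E\tanh(X\tanh w)$ with $X\ge1$. Its right side is continuous, odd and strictly decreasing. Forward solutions are therefore unique, and the origin is globally asymptotically stable.

We use the classical integral

$$
\int_0^\infty\log|1-s|\,s^{-1-\theta}\,ds=\frac\pi\theta\cot\pi\theta<0.
$$

Choose $\epsilon\in(0,1)$ and then $\delta\in(0,1)$, independently of $q$, so small that

$$
f(s)=\log(|1-s|\vee\epsilon)+3\delta\log(1+s/\epsilon)
$$

satisfies $I_f:=\int_0^\infty f(s)s^{-1-\theta}ds<0$. This integral converges absolutely.

*Step 1. For each sufficiently large $q$, as $\mu\to0$,*

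$$
\lambda(\mu)\le\Phi(\mu)+o(\mu^\kappa),\qquad \Phi(\mu):=\sum_{h\in\mathbb Z}q^{-\kappa h}Ef(\mu q^hT). \tag{6}
$$

Let $n=n(\mu)$ and $\zeta_k=\log_q(a_1\cdots a_k)$. This is a simple random walk that steps up with probability $\alpha$, and

$$
S_n=-\sum_{1\le i\le k\le n}T_k\,q^{\zeta_k-\zeta_i}.
$$

Call $\zeta_k-\zeta_i$ the level of the pair $(i,k)$. Let $\nu_h$ be the number of pairs of level $h$, and let $J$ be the highest level. Put

$$
u_h=\frac{P\{J=h\}}{nq^{-\kappa h}},\qquad u_h'=\frac{E\nu_h}{nq^{-\kappa h}}.
$$

A walk started at $0$ visits $h$ on average $q^{-\kappa\max(h,0)}/(1-2\alpha)$ times. Hence, for large $q$ and all $h$,

$$
0\le u_h\le u_h'\le(1-2\alpha)^{-1}\le1+\delta. \tag{7}
$$

For a lower bound, fix $K>1$ and consider those $h$ with $\mu q^h\in[1/K,K]$. Starting at time $1$, cut the walk each time it reaches a new minimum. The pieces are i.i.d. By the gambler's ruin formula, a piece rises $h$ above its starting point with probability

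$$
\frac{q^\kappa-1}{q^{\kappa(h+1)}-1}\in\big[(1-q^{-\kappa})q^{-\kappa h},\ q^{-\kappa h}\big].
$$

By Hoeffding's inequality, the first $\lceil(1-3\alpha)n\rceil$ pieces end by time $n$, except on an event of probability exponentially small in $n$. That probability is $o(\mu^\kappa)$. Since $n\mu^\kappa\to0$,

$$
P\{J\ge h\}\ge\big[(1-3\alpha)(1-q^{-\kappa})-o(1)\big]nq^{-\kappa h}.
$$

Also $P\{J\ge h+1\}\le E\nu_{h+1}\le 2nq^{-\kappa(h+1)}$. So, for $q$ large independently of $K$, and then for $\mu$ small,

$$
u_h\ge1-\delta\qquad\text{whenever }\mu q^h\in[1/K,K]. \tag{8}
$$

Let $\varphi(s)=E\log(|1-sT|\vee\epsilon)$ and $\chi(s)=E\log(1+sT/\epsilon)$. By (2), $|\varphi|\le\chi$. Select one pair of level $J$ using only the walk, so that its multiplier still has the distribution of $T$. Use the first inequality in (2) to remove all the other pairs, one at a time. This gives

$$
\frac1nE\,g_\epsilon(1+\mu S_n)\le\sum_hq^{-\kappa h}\big[u_h\varphi(\mu q^h)+(u_h'-u_h)\chi(\mu q^h)\big].
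$$

By (7) and (8), the bracket is at most $Ef(\mu q^hT)$ when $\mu q^h\in[1/K,K]$. For other $h$ it is at most $Ef(\mu q^hT)+3\chi(\mu q^h)$.

Because $\chi(s)\le\log(1+sq/\epsilon)$ and $0<\kappa<1$, the sum of $(\mu q^h)^{-\kappa}\chi(\mu q^h)$ over these other $h$ tends to $0$ as $K\to\infty$, uniformly in $\mu$. Finally, $g_{n^{-1/2}}\le g_\epsilon$ for small $\mu$, so Lemma 2.1 gives (6).

*Step 2. The case $\kappa>1/2$.* Here $\theta=\kappa$. Substituting $s=\mu q^ht$ in each term of $\Phi$ gives

$$
\Phi(\mu)=\frac{\theta I_f}{1-q^{-\theta}}\,\mu^\kappa.
$$

Since $I_f<0$, (6) proves part (b).

*Step 3. The case $\kappa\le1/2$.* Fix $0<\beta<\kappa/(2\theta)$, and consider the gains

$$
\mu=q^{-j}/x,\qquad j\in\mathbb N,\qquad q^\beta\le x\le q^{\kappa/\theta-\beta}. \tag{9}
$$

For these gains,

$$
q^{\kappa j}x^\theta\Phi(\mu)=\sum_{i\in\mathbb Z}q^{-\kappa i}x^\theta Ef(q^iT/x).
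$$

We estimate the sum as $q\to\infty$, uniformly in $x$.

- The term $i=0$ equals $\theta(1-q^{-\theta})^{-1}\int_{1/x}^{q/x}f(s)s^{-1-\theta}ds$, which tends to $\theta I_f$.
- We have $E|f(sT)|\le cs^\theta$ with $c$ independent of $q\ge2$. The terms with $i<0$ therefore total $O(q^{\kappa-\theta})$, which tends to $0$.
- For $i>0$ we have $|f(q^iT/x)|\le4\log(1+q^{i+1}/\epsilon)$. These terms total $O(x^\theta q^{-\kappa}\log q)=O(q^{-\beta\theta}\log q)$, which tends to $0$.

Fix $q$ so large that (6) holds and the sum is at most $\theta I_f/2$. Since $q^{-\kappa j}x^{-\theta}\ge\mu^\kappa/q$, we get $\Phi(\mu)\le\theta I_f\mu^\kappa/(2q)$.

By (6), $\lambda(\mu)<0$ for all gains (9) with $j$ large. These gains have logarithmic density $\kappa/\theta-2\beta$. Taking $\theta$ near $1/2$ and $\beta$ near $0$ proves part (a). $\square$

When $\kappa<1/2$, Theorem 2.1 supplies arbitrarily small gains with $\lambda(\mu)>0$ for this same algorithm. As the gain decreases, the origin thus changes infinitely often between being locally attracting, in the sense of Lemma 3.1(i), and being the limit of almost no trajectory started elsewhere.

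## 4 Discussion

Nothing here conflicts with the limit theorem of [4]. In our examples the parameter follows the ODE on every finite interval of rescaled time. What fails is the further conclusion that the state converges to the equilibrium at a fixed small gain.

The frozen system still carries information about that question. The ODE uses the mean of the frozen update. Lemma 2.1 shows that under B1–B3 one should instead average a truncated logarithm of $I+\mu S_n$, and that doing so determines $\Lambda(\mu)$ up to $o(\mu^\kappa)$.

We have treated i.i.d. inputs, invertible fast matrices and exact equilibria, which form a subclass of the systems in [4]. We do not know whether Theorem 2.1 extends to general Markov inputs. We also leave open whether the density $2\kappa$ is attained, and whether all small gains can be stable when $\kappa=1/2$.

## 5 Appendix

Assume B1–B3. A *frame* is a complex $(d+m)\times d$ matrix $Z=\binom wv$ of rank $d$. Write $s(\cdot)$ for the smallest singular value, and put

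$$
\operatorname{vol}Z=\det(Z^*Z)^{1/2},\qquad \psi(Z)=|vw^{-1}|\wedge1,
$$

with $\psi(Z)=1$ if $w$ is singular. The function $\psi$ depends only on the column space of $Z$. We will use

$$
M_j(0)\cdots M_{k+1}(0)=\begin{pmatrix}I&Q_{k,j}\\0&\Pi_{k,j}\end{pmatrix}, \tag{10}
$$

whose norm is at most $cN_k$.

If $Z_k=\binom{w_k}{v_k}=M_k(z)Z_{k-1}$, then $Y_k=w_k+R_kv_k$ satisfies

$$
Y_k=Y_{k-1}+zG_kw_{k-1},\qquad G_k:=D_k+R_kB_k. \tag{11}
$$

Since $R_kX_k-R_{k-1}X_{k-1}=R_kB_k-C_kX_{k-1}$, we also have

$$
\sum_{k=1}^nG_k=S_n+R_nX_n. \tag{12}
$$

For $p<\kappa$, the $p$th moments of $G_k$, $X_k$ and $R_kX_k$ are bounded in $k$. We repeatedly use $(x+y)^p\le x^p+y^p$.

**Lemma 5.1.** *For $0<p<\kappa$, $|z|\le r_0$ and every frame $Z$,*

$$
E\,\psi\big(M_k(z)\cdots M_1(z)Z\big)^p\le c(\rho^k+|z|^p).
$$

**Proof.** First take $z=0$, and let $Z_k$ be the image of $Z$ after $k$ steps. Choose $p'\in(p,\kappa)$.

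Suppose $Z=\binom Iy$ with $|y|<1$. By (10), $\psi(Z_k)\le2|\Pi_{0,k}||y|$ on the event $LN_0|y|\le1/2$. Hence

$$
E\psi(Z_k)^p\le c\rho^k|y|^p+c|y|^{p'}. \tag{13}
$$

Next let $Z$ have orthonormal columns. By B3 and compactness,

$$
\sup_ZP\{s(w+Rv)\le t\}\to0\qquad\text{as }t\to0.
$$

Indeed, otherwise a convergent sequence of such frames and the reverse Fatou lemma would contradict B3. By (11),

$$
s(w_k)\ge s(w+R_0v)-|R_k||\Pi_{0,k}|,\qquad |v_k|\le|\Pi_{0,k}|.
$$

So $E\psi(Z_k)^p\to0$ uniformly in $Z$. Use this when $\psi(Z)$ is bounded away from $0$, and use (13) when $\psi(Z)$ is small. We obtain $k_0$ such that $E\psi(Z_{k_0})^p\le\frac12\psi(Z)^p$ for every frame.

For general $z$, the product of $k_0$ matrices is $I+\Delta$ times the product at $z=0$, with $|\Delta|\le c|z|$. Moreover,

$$
\psi((I+\Delta)Z)\le\psi(Z)+8|\Delta|.
$$

This is trivial if $\psi(Z)=1$ or $|\Delta|\ge1/4$. Otherwise we may take $Z=\binom Iy$, and the left side is at most $(|y|+2|\Delta|)/(1-2|\Delta|)$.

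Thus after $k_0$ steps at gain $z$, the mean of $\psi^p$ is at most $\frac12\psi(Z)^p+c|z|^p$. Iterating and using $\psi\le1$ proves the lemma. $\square$

Define the potential

$$
V(Z)=E\log|\det(w+Rv)|.
$$

The next lemma rests on a Hölder estimate for the distribution of $R$, of the kind proved for stationary measures by Guivarc'h [9].

**Lemma 5.2.** *There is $\gamma\in(0,\kappa/2]$ such that, for every frame $Z$, every $\epsilon>0$ and $|z|\le r_0$:*

*(a) $0\le Eg_\epsilon(w+Rv)-V(Z)\le c(\epsilon/s(Z))^\gamma$;*

*(b) $|V(Z)-\log\operatorname{vol}Z|\le c$;*

*(c) $|EV(M_1(z)Z)-V(Z)|\le c|z|^{\gamma/2}$.*

**Proof.** Run the recursion from $Z$ with $z=0$, so that $s(Z_k)\ge L^{-k}s(Z)$. Suppose $(1+|R_k|)\psi(Z_k)\le1/2$. Then $w_k$ is invertible, $s(w_k)\ge\frac23s(Z_k)$, and by (11)

$$
w+R_0v=(I+R_kv_kw_k^{-1})w_k.
$$

So $s(w+R_0v)\ge\frac13L^{-k}s(Z)$. Since $R_k$ is independent of $Z_k$, Lemma 5.1 shows that our supposition fails with probability at most $c\rho^k$. This holds for every $k$, so for some $\gamma\in(0,\kappa/2]$,

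$$
P\{s(w+Rv)\le t\,s(Z)\}\le ct^\gamma,\qquad t>0.
$$

Part (a) follows by integration, because $0\le g_\epsilon(Y)-\log|\det Y|\le d\log^+(\epsilon/s(Y))$.

The left sides of (b) and (c) do not change when $Z$ is multiplied on the right by an invertible matrix. We may therefore take $Z$ to have orthonormal columns. Then (b) follows from (a) with $\epsilon=1$ and from $E\log(1+|R|)<\infty$.

For (c), the identity $R_0=C_1+R_1A_1$ gives $EV(M_1(0)Z)=V(Z)$. The frames $M_1(z)Z$ and $M_1(0)Z$ differ by at most $c|z|$, and both have $s\ge1/L$. By (a) and (2), their potentials differ by at most $c\epsilon^\gamma+c(|z|/\epsilon)^\gamma$. Take $\epsilon=|z|^{1/2}$. $\square$

**Proof of Lemma 2.1.** Take $\gamma$ from Lemma 5.2. Let $p=\kappa-\gamma^2/16$, $n=n(r)$ and $\epsilon=n^{-1/2}$. For small $r$,

$$
\epsilon\le\tfrac12,\qquad nr^{\gamma/2}\le n^{-1},\qquad n^2r^p\le1. \tag{14}
$$

Put $\bar g=Eg_\epsilon(I+zS_n)$. We claim that every frame $Z$ satisfies

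$$
\big|EV(M_n(z)\cdots M_1(z)Z)-V(Z)-\bar g\big|\le cn^{1/2}\big(\psi(Z)^p+r^p\big)+cn^{1-\gamma/2}r^p. \tag{15}
$$

If $\psi(Z)\ge1/2$, Lemma 5.2(c) bounds the mean change in $V$ by $cnr^{\gamma/2}\le c$. Also $|\bar g|\le c\epsilon^{-p}nr^p\le cn^{1/2}$ by (2). So (15) holds in this case.

Otherwise we may take $Z_0=Z=\binom Iy$ with $|y|<1/2$. Let $Z_k=M_k(z)Z_{k-1}$ for $k\le n$, and $Z_k=M_k(0)Z_{k-1}$ for $k>n$. Define

$$
\sigma=\inf\Big\{k:\Big|Z_k-\binom I0\Big|\ge\frac12\Big\},\qquad\tau=\sigma\wedge n.
$$

For $k\le\sigma$ we have $|w_{k-1}|\le3/2$. Variation of constants and (10) give, for finite $j\le\sigma$,

$$
\Big|Z_j-\binom I0\Big|\le\Theta:=c\Big(|y|N_0+r\sum_{k=1}^nN_k\Big).
$$

With $\beta=|y|^p+nr^p$, we get $E\Theta^p\le c\beta$ and hence $P\{\sigma<\infty\}\le c\beta$. We now make three comparisons.

First, applying Lemma 5.2(c) to the steps after $\sigma$ gives

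$$
|EV(Z_n)-EV(Z_\tau)|\le cnr^{\gamma/2}\beta. \tag{16}
$$

Second, $EV(Z_\tau)=E\log|\det Y_\tau|$, because $R_\tau$ is a copy of $R$ independent of $\mathcal F_\tau$. On $\{\sigma=\infty\}$ we have $Y_\tau=\lim_kw_k$, which is within $1/2$ of $I$. There $g_\epsilon(Y_\tau)=\log|\det Y_\tau|$. On $\{\sigma<\infty\}$ we have $Y_\tau=Y_\sigma$, since $Y_k$ is constant for $k\ge n$, and $s(Z_\sigma)\ge1/(2L)$. Conditioning on $\mathcal F_\sigma$ and using Lemma 5.2(a), we obtain

$$
|EV(Z_\tau)-Eg_\epsilon(Y_\tau)|\le c\epsilon^\gamma\beta. \tag{17}
$$

Third, (11) and (12) give

$$
Y_\tau-(I+zS_n)=R_0y+zR_nX_n+z\sum_{k=1}^nG_k\big(w_{k-1}1_{\{\sigma\ge k\}}-I\big).
$$

The last factor in the sum has norm at most $2\Theta$. It is $\mathcal F_{k-1}$-measurable, and so is independent of $G_k$. By (2),

$$
|Eg_\epsilon(Y_\tau)-\bar g|\le c\epsilon^{-p}\big(|y|^p+r^p+nr^p\beta\big). \tag{18}
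$$

Adding (16)–(18) and using (14) yields

$$
|EV(Z_n)-\bar g|\le cn^{1/2}(|y|^p+r^p)+cn^{1-\gamma/2}r^p.
$$

The same argument at gain $0$, with $n$ and $\epsilon$ unchanged, yields $|V(Z)|\le cn^{1/2}|y|^p$. This proves (15).

It remains to add up over blocks. By Oseledets' theorem, almost surely all vectors of $\wedge^d\mathbb C^{d+m}$ outside a proper subspace grow at rate $\Lambda(z)$. The frames whose columns have exterior product in a given proper subspace form a Lebesgue null set. By Fubini's theorem, bounded convergence and Lemma 5.2(b), there is therefore a nonrandom frame $Z$ with

$$
\frac1kEV\big(M_k(z)\cdots M_1(z)Z\big)\to\Lambda(z).
$$

Apply (15) conditionally to successive blocks of length $n$ and average over the blocks. Lemma 5.1 bounds the limiting average of $E\psi^p$ by $cr^p$. Hence

$$
|\Lambda(z)-\bar g/n|\le cr^pn^{-\gamma/2}\le cr^{\kappa+\gamma^2/16}.\qquad\square
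$$

**Proof of Theorem 2.1.** Let $n=n(r)$, and let $x_1,\dots,x_d$ be the eigenvalues of $S_n$. By Jensen's formula,

$$
\frac1{2\pi}\int_0^{2\pi}\log|\det(I+re^{i\phi}S_n)|\,d\phi=\sum_{j=1}^d\log^+(r|x_j|)\ge1\{|\operatorname{tr}S_n|\ge ed/r\}.
$$

Since $g_\epsilon\ge\log|\det|$, Lemmas 2.1 and 2.2 give, for small $r$,

$$
\frac1{2\pi}\int_0^{2\pi}\Lambda(re^{i\phi})\,d\phi\ge\frac{r^\kappa}{c\log(1/r)}.
$$

Every stable gain $\mu\le r_1$ has $\Lambda(\mu)\le d\lambda(\mu)\le0$. By Lemma 2.3,

$$
\frac{r^\kappa}{\log(1/r)}\le c\exp\Big(-\frac12\int_r^{r_1}1\{\lambda(\mu)\le0\}\frac{d\mu}\mu\Big).
$$

Take logarithms. The gains in $[r_1,1]$ contribute only a constant. $\square$
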